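# SHARP CONDITIONS FOR THE WEAK CONVERGENCE OF HORVITZ-THOMPSON TYPE EMPIRICAL PROCESSES IN GERM-GRAIN MODELS WITH INDEPENDENT GRAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A germ-grain model with i.i.d. grains, independent of the germs, is observed by minus-sampling in growing convex windows in $\mathbb R^d$. Heinrich and Pawlas obtained a Brownian bridge limit for the Horvitz-Thompson type empirical distribution function of a grain characteristic. They assumed at least $d$ finite moments of the grain radius $\|\Xi_0\|$, and germs whose reduced covariance measure has finite total variation. For such germs we find a condition on the grains which is necessary and sufficient for this limit to hold for all characteristics. For the dilates $nW$ of a convex body it reads $\mathsf P(\|\Xi_0\|>r)=o(r^{-d/2})$.

In these windows we also admit long-range dependent germs. For $d\ge3$ the same tail condition suffices for every isotropic, weakly stationary germ process whose number variance in balls of radius $r$ is $o(r^{d+2})$. At the order $r^{d+2}$ the limit can change. In discs of radius $n$ in the plane, the limit holds for all characteristics and all stationary, a.s. non-empty germ processes of finite intensity if and only if $\mathsf E\|\Xi_0\|<\infty$.

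**Keywords:** germ-grain model, minus-sampling, Horvitz-Thompson type estimator, heavy tails, long-range dependence, Bartlett spectrum, Kolmogorov-Smirnov test

**Mathematics Subject Classification 2020:** Primary 60D05, 62M30; Secondary 60F17, 60G55, 62G30

## 1 Introduction and Preliminaries

Let
$$\Xi=\bigcup_{i\ge1}(\Xi_i+X_i)\tag{1.1}$$
be a germ-grain model in $\mathbb R^d$. Throughout, the germs form a point process $\Psi=\sum_i\delta_{X_i}$ with $\mathsf E\Psi(\cdot)=\lambda|\cdot|$, where $0<\lambda<\infty$ and $|\cdot|$ is Lebesgue measure. The grains are independent copies of a *typical grain* $\Xi_0$ and are independent of $\Psi$. Their law $Q$ lives on the family $\mathcal K_o$ of compact sets containing the origin $o$. We write $Qg=\int g\,\mathrm dQ$ and $\|K\|=\sup_{x\in K}\|x\|$. Further, $b(x,r)$ is a closed ball, $\kappa_d=|b(o,1)|$, and $H^k$ is Hausdorff measure. Positive constants $c$ may change from line to line.

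The model is observed in convex compact windows $W_n$, not necessarily nested, with inradius $\rho_n\to\infty$. Put $V_n=|W_n|$, assumed to exceed 1, and $N_n=\Psi(W_n)$. The windows are called *regular* if $\operatorname{diam}W_n=O(\rho_n)$. A grain $K$ is completely visible when its germ lies in
$$W_n(K)=W_n\ominus\check K=\{x:x+K\subseteq W_n\}.$$
Put $p_n(K)=|W_n(K)|/V_n$ and $w_n(x,K)=\mathbf 1_{W_n(K)}(x)/p_n(K)$, with $w_n=0$ if $p_n(K)=0$. This edge correction goes back to Miles [7].

Let $f:\mathcal K_o\to\mathbb R^m$ be measurable and let $F$ be the distribution function of $f(\Xi_0)$. The Horvitz-Thompson type estimator of $F$ and its empirical process are
$$\hat F_n(t)=\frac{S_n(\mathbf 1_{\{f\le t\}})}{S_n(1)},\qquad Y_n(t)=\sqrt{N_n}\,\big(\hat F_n(t)-F(t)\big),\tag{1.2}$$
where $S_n(g)=\sum_iw_n(X_i,\Xi_i)g(\Xi_i)$. Here $0/0=0$, and sums over $i$ without a stated range run over the germs in $W_n$.

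Let $Y$ be the tight centred Gaussian process with covariance $F(s\wedge t)-F(s)F(t)$. We write $Y_n\Longrightarrow Y$ for weak convergence with respect to the supremum norm $\|\cdot\|_\infty$, in the sense of [14]. This implies weak convergence in the Skorohod space $D(\mathbb R^m)$.

Heinrich and Pawlas [5, Theorem 2] proved convergence in $D(\mathbb R^m)$ for weakly stationary $\Psi$ and increasing windows, assuming that for some $q\ge d$
$$|\gamma^{(2)}_{red}|(\mathbb R^d)<\infty,\qquad\mathsf E\|\Xi_0\|^q<\infty,\qquad V_n=O(\rho_n^q).\tag{1.3}$$
Here $\gamma^{(2)}_{red}$ is the reduced covariance measure of $\Psi$. They state the last condition as $H^{d-1}(\partial W_n)=O(V_n^{1-1/q})$, which is equivalent by their Remark 2.

Later work treats geostatistical marking [9], $\beta$-mixing marked point processes [4], and minus-sampling in weighted Poisson-Voronoi tessellations whose cell diameters have exponential tails [3]. Several edge corrections are compared by simulation in [10]. To our knowledge, (1.3) has remained the most general sufficient condition for (1.2) in the model (1.1).

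We ask what is really needed in place of (1.3). For the grains the answer is
$$\mathsf E\min\Big\{\frac1{p_n(\Xi_0)},\ \sqrt{V_n}\Big\}\longrightarrow1.\tag{T}$$
Section 2 shows that (T) is necessary for convergence for all $f$, provided only that $N_n/V_n$ stays away from zero in probability. Given (T), convergence is then equivalent to the vanishing of an explicit boundary term (Theorem 1). Condition (T) holds with $q/2$ moments in place of the $q$ moments in (1.3).

Our main result, Theorem 2 in Section 3, proves convergence in three situations. The first needs only (T) and a bounded spectral density, and it contains the theorem of [5]. The other two concern regular windows. For $d\ge3$ and tails $o(r^{-d/2})$, isotropic germs may have number variance $o(r^{d+2})$, whereas (1.3) forces $O(r^d)$. For $d=2$ and $\mathsf E\|\Xi_0\|<\infty$, any stationary, a.s. non-empty germ process is allowed, provided the limit shapes of the windows have no edges in a certain countable set of directions.

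Section 4 gives the resulting Kolmogorov-Smirnov test and a variant with modified weights. Section 5 examines the sharpness of the assumptions.

## 2 Empirical Distribution Functions and a Convergence Criterion

If $b(z_n,\rho_n)\subseteq W_n$ and $\|K\|\le\rho_n$, convexity gives
$$z_n+(1-\|K\|/\rho_n)(W_n-z_n)\subseteq W_n(K)\subseteq W_n.\tag{2.1}$$
Hence, for every $K\in\mathcal K_o$,
$$p_n(K)\ge(1-\|K\|/\rho_n)_+^d\ge1-d\|K\|/\rho_n.\tag{2.2}$$
In particular $p_n\to1$ pointwise. Direct integration yields
$$\int_{W_n}|w_n(x,K)-1|\,\mathrm dx\le2V_n(1-p_n(K)),\qquad\int_{W_n}(w_n(x,K)-1)^2\,\mathrm dx=V_n\Big(\frac1{p_n(K)}-1\Big),\tag{2.3}$$
the second relation for $p_n(K)>0$. With $G_n=\{K:p_n(K)>V_n^{-1/2}\}$, condition (T) is equivalent to
$$\int_{G_n}\Big(\frac1{p_n}-1\Big)\mathrm dQ\to0\quad\text{and}\quad\sqrt{V_n}\,Q(G_n^c)\to0.\tag{2.4}$$

In this section the only further assumption on the germs is
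$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathsf P(N_n\le\varepsilon V_n)=0.\tag{N}$$
By Markov's inequality, $N_n/V_n$ is always bounded in probability. Campbell's theorem and (2.3) give $\mathsf E|S_n(1)-N_n|\le2\lambda V_nQ(1-p_n)=o(V_n)$. Thus (N) implies
$$S_n(1)/N_n\xrightarrow{\mathsf P}1.\tag{2.5}$$

Put $g_t=\mathbf 1_{\{f\le t\}}-F(t)$. We compare $Y_n$ with the process
$$U_n(t)=N_n^{-1/2}\sum_ig_t(\Xi_i),$$
which also uses the grains that are not completely visible. Given $\Psi$, this is the classical empirical process of a sample of size $N_n$. Under (N), the multivariate Donsker theorem therefore gives $U_n\Longrightarrow Y$. Moreover, the conditional characteristic functions of the finite-dimensional marginals of $U_n$ converge in probability to those of $Y$.

The boundary term is the following function of the germs alone:
$$B_n(t)=\int_{G_n}\beta_n(K)g_t(K)\,Q(\mathrm dK),\qquad\beta_n(K)=\sqrt{V_n}\Big(\frac{\Psi(W_n(K))}{|W_n(K)|}-\frac{N_n}{V_n}\Big).\tag{2.6}$$
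Note that $\beta_n(K)=V_n^{-1/2}\sum_i(w_n(X_i,K)-1)$.

**Lemma 1:** *There is a constant $c_m$, depending only on $m$, such that for all $N$ and all $v_1,\dots,v_N\in L^2(Q)$*
$$\mathsf E\sup_t\Big|\sum_{i=1}^N\big(v_i(\Xi_i)g_t(\Xi_i)-Q(v_ig_t)\big)\Big|\le c_m\Big(\sum_{i=1}^NQv_i^2\Big)^{1/2}.$$

Proof: By right-continuity the supremum may be taken over rational $t$. Symmetrization [14, Lemma 2.3.6] bounds the left-hand side by $2\,\mathsf E\sup_t|\sum_{i\le N}\epsilon_iv_i(\Xi_i)g_t(\Xi_i)|$, with independent random signs $\epsilon_i$.

Condition on the grains and put $\sigma^2=\sum_{i\le N}v_i(\Xi_i)^2$, which we may assume positive. The part of $g_t$ given by $F(t)$ contributes at most $\sigma$. The indicator part is a process indexed by lower orthants. It is sub-Gaussian for the metric $\sigma\|\cdot\|_{L^2(\nu)}$, where $\nu=\sigma^{-2}\sum_{i\le N}v_i(\Xi_i)^2\delta_{f(\Xi_i)}$. Orthants form a VC class, so their covering numbers are polynomial, uniformly in $\nu$ [14, Theorem 2.6.4]. Dudley's inequality [14, Corollary 2.2.8] bounds the expected supremum by a multiple of $\sigma$ depending only on $m$. Finally, $\mathsf E\sigma\le(\mathsf E\sigma^2)^{1/2}$. □

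**Theorem 1:** *Assume* (N).

*(a) If* (T) *holds, then for every $f$*
$$\Big\|\frac{S_n(1)}{N_n}Y_n-U_n-\sqrt{\frac{V_n}{N_n}}\,B_n\Big\|_\infty\xrightarrow{\mathsf P}0,\tag{2.7}$$
*and the following three statements are equivalent:*
$$Y_n\Longrightarrow Y,\qquad\|B_n\|_\infty\xrightarrow{\mathsf P}0,\qquad\|Y_n-U_n\|_\infty\xrightarrow{\mathsf P}0.$$

*(b) If $Y_n\Longrightarrow Y$ for every measurable $f:\mathcal K_o\to[0,1]$, then* (T) *holds.*

Proof: (a) On the event $\{S_n(1)>0\}$, whose probability tends to one,
$$\frac{S_n(1)}{N_n}Y_n(t)-U_n(t)=N_n^{-1/2}\sum_i\big(w_n(X_i,\Xi_i)-1\big)g_t(\Xi_i).\tag{2.8}$$
By (2.3) and (2.4), the part of the sum with $\Xi_i\notin G_n$ has expected supremum norm at most $2\lambda V_nQ(G_n^c)=o(\sqrt{V_n})$.

As in [5], we split the remaining part into its conditional mean given $\Psi$ and a centred term. Put $v_i=(w_n(X_i,\cdot)-1)\mathbf 1_{G_n}$. The conditional mean is $\sum_iQ(v_ig_t)=\sqrt{V_n}B_n(t)$. By Lemma 1 and Jensen's inequality, the centred term has expected supremum norm at most
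$$c_m\Big(\mathsf E\sum_iQv_i^2\Big)^{1/2}=c_m\Big(\lambda V_n\int_{G_n}(1/p_n-1)\,\mathrm dQ\Big)^{1/2}=o(\sqrt{V_n}).$$
With (N) this proves (2.7). By (2.5) and (2.7), the second statement implies the third, and the third implies the first.

Now let $Y_n\Longrightarrow Y$ and put $\tilde B_n=\sqrt{V_n/N_n}\,B_n$. Then $U_n+\tilde B_n\Longrightarrow Y$. Conditioning on $\Psi$ gives, for fixed $t$ and real $u$,
$$\mathsf Ee^{\mathrm iu(U_n(t)+\tilde B_n(t))}=\mathsf Ee^{\mathrm iuY(t)}\;\mathsf Ee^{\mathrm iu\tilde B_n(t)}+o(1).$$
The Gaussian factor is non-zero, so $\tilde B_n(t)\xrightarrow{\mathsf P}0$. As a difference of asymptotically tight sequences, $\tilde B_n$ is asymptotically tight. Hence $\|\tilde B_n\|_\infty\xrightarrow{\mathsf P}0$ by [14, Theorem 1.5.4], and the same follows for $B_n$.

(b) *Step 1: equicontinuity.* We adapt Saks' category proof of the Vitali-Hahn-Saks theorem. Let $\mathcal M$ be the complete metric space of measurable $\varphi:\mathcal K_o\to[0,1]$ with the $L^1(Q)$ distance. Put
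$$T_n(\varphi)=\sqrt{N_n}\Big(\frac{S_n(\varphi)}{S_n(1)}-Q\varphi\Big),\qquad J_n(\varphi)=\mathsf E\min\{1,|T_n(\varphi)|\}.$$
The map $T_n$ is linear. Each $J_n$ is continuous on $\mathcal M$, because $\mathsf ES_n(|\varphi-\psi|)\le\lambda V_nQ|\varphi-\psi|$.

For $f=\varphi$ we have $T_n(\varphi)=-\int_0^1Y_n(t)\,\mathrm dt$ on $\{S_n(1)>0\}$. By hypothesis, $T_n(\varphi)$ therefore has a centred normal limit with variance $\mathsf{Var}\,\varphi(\Xi_0)\le Q\varphi$.

Fix $\varepsilon>0$. It follows that the non-empty open set $\{\varphi:Q\varphi<\varepsilon^2\}$ is covered by the closed sets
$$\mathcal M_k=\{\varphi:J_n(\varphi)\le\varepsilon\text{ for all }n\ge k\}.$$
By Baire's theorem some $\mathcal M_k$ contains a ball of $\mathcal M$, say with centre $\varphi_0$ and radius $\delta$. If $\psi\in\mathcal M$ and $Q\psi<\delta$, then both $\varphi_1=\min\{\varphi_0+\psi,1\}$ and $\varphi_1-\psi$ lie in this ball. Hence $J_n(\psi)\le2\varepsilon$ for $n\ge k$. We have shown that
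$$T_n(\psi_n)\xrightarrow{\mathsf P}0\quad\text{whenever }\psi_n\in\mathcal M\text{ and }Q\psi_n\to0.\tag{2.9}$$

*Step 2: the large weights.* Let $H_n=\{p_n<1/2\}$ and $h_n=Q(H_n)$, so that $h_n\to0$. Put $a_i=V_n^{-1/2}w_n(X_i,\Xi_i)\mathbf 1_{H_n}(\Xi_i)$. We claim that
$$\sum_ia_i^2\xrightarrow{\mathsf P}0.\tag{2.10}$$
By (2.9) for $\psi_n=\mathbf 1_{H_n}$ and by (2.5),
$$(1-h_n)\sum_ia_i-h_nV_n^{-1/2}S_n(\mathbf 1_{H_n^c})\xrightarrow{\mathsf P}0.$$
Since $\mathsf{Var}(S_n(\mathbf 1_{H_n^c})\mid\Psi)\le4N_n$, there are $\Psi$-measurable variables $C_n$ with $\sum_ia_i-C_n\xrightarrow{\mathsf P}0$. Form $a_i'$ from the same germs and an independent copy $(\Xi_i')$ of the grains. Then $\sum_i(a_i-a_i')\xrightarrow{\mathsf P}0$.

Given $\Psi$, the summands are independent and symmetric, so inserting independent signs does not change their joint law. For real $x_i$ the Paley-Zygmund inequality gives $\mathsf P\big((\sum\epsilon_ix_i)^2\ge\frac12\sum x_i^2\big)\ge1/12$. Consequently
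$$\sum_ia_i^2\,\mathbf 1_{H_n^c}(\Xi_i')\le\sum_i(a_i-a_i')^2\xrightarrow{\mathsf P}0.$$
Given $\Psi$ and $(\Xi_i)$, the complementary sum $\sum_ia_i^2\mathbf 1_{H_n}(\Xi_i')$ has mean $h_n\sum_ia_i^2$. It therefore exceeds $\frac12\sum_ia_i^2$ with probability at most $2h_n$. This proves (2.10).

*Step 3: conclusion.* Take $\psi_n=\min\{1,V_n^{-1/2}/p_n\}\mathbf 1_{H_n}$. Then $Q\psi_n\le h_n$ and $V_n^{-1/2}S_n(\psi_n)\le\sum_ia_i^2$. By (N), (2.5) and (2.10), we obtain $\sqrt{N_n}\,S_n(\psi_n)/S_n(1)\xrightarrow{\mathsf P}0$. Now (2.9) gives $\sqrt{N_n}\,Q\psi_n\xrightarrow{\mathsf P}0$, and (N) yields
$$\int_{H_n}\min\{1/p_n,\sqrt{V_n}\}\,\mathrm dQ=\sqrt{V_n}\,Q\psi_n\to0.$$
The corresponding integral over $H_n^c$ tends to 1 by dominated convergence. This is (T). □

Condition (T) can be read off from the tail of the grain radius.

**Lemma 2:** *(i) If $V_n=O(\rho_n^q)$ and $\mathsf P(\|\Xi_0\|>r)=o(r^{-q/2})$, then* (T) *holds.*

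*(ii) If the windows are regular and $\rho_{n+1}=O(\rho_n)$, then* (T) *is equivalent to*
$$\mathsf P(\|\Xi_0\|>r)=o(r^{-d/2})\quad\text{as }r\to\infty.\tag{2.11}$$

Proof: (i) On $\{\|K\|\le\rho_n/2\}$ we have $1/p_n\le2^d$ by (2.2), so this set contributes $1+o(1)$ to the expectation in (T). Its complement contributes at most $\sqrt{V_n}\,\mathsf P(\|\Xi_0\|>\rho_n/2)\to0$.

(ii) Sufficiency is (i) with $q=d$. Conversely, let $\operatorname{diam}W_n\le a\rho_n$. If $\|K\|>a\rho_n$ then $p_n(K)=0$, so (2.4) gives $\rho_n^{d/2}\mathsf P(\|\Xi_0\|>a\rho_n)\to0$. For large $r$, take the largest $n$ with $a\rho_n\le r$. Then $r<a\rho_{n+1}\le c\rho_n$, and (2.11) follows. □

**Remark 1:** For $q\ge d\ge2$ the tail condition in (i) cannot be weakened. Take spherical grains centred at $o$ and $W_n=[0,2n]\times[0,2n^{(q-1)/(d-1)}]^{d-1}$. Then $\rho_n=n$, $V_n=2^dn^q$, and $p_n(K)=0$ for $\|K\|>n$. So (2.4) forces that condition.

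## 3 Weak Convergence under Short- and Long-Range Dependence

In this section, test functions $h$ are bounded and measurable with bounded support. We write $\Psi(h)=\int h\,\mathrm d\Psi$ and $\hat h(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}h(x)\,\mathrm dx$. The process $\Psi$ is *weakly stationary* if its second moment measure is locally finite and invariant under diagonal shifts. In that case
$$\mathsf{Var}\,\Psi(h)=\lambda\int h^2\,\mathrm dx+\lambda\iint h(x)h(x+y)\,\mathrm dx\,\gamma^{(2)}_{red}(\mathrm dy)=\int|\hat h|^2\,\mathrm d\mu.\tag{3.1}$$
The *Bartlett spectrum* $\mu$ is uniquely determined and satisfies $\sup_\xi\mu(b(\xi,1))<\infty$, see [2, Section 8.2]. Our short-range condition is
$$\mathsf{Var}\,\Psi(h)\le c\int h^2\,\mathrm dx\quad\text{for all test functions }h.\tag{3.2}$$
It holds if $\mu$ has a bounded density, in particular if $|\gamma^{(2)}_{red}|(\mathbb R^d)<\infty$.

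To go beyond (3.2) we use that $\beta_n(K)$ depends mainly on the germs in the thin shell $A_n(K)=W_n\setminus W_n(K)$. Indeed, for any real random variable $\Lambda$,
$$\beta_n(K)=\frac{(1-p_n(K))(N_n-\Lambda V_n)-\big(\Psi(A_n(K))-\Lambda|A_n(K)|\big)}{p_n(K)\sqrt{V_n}}.\tag{3.3}$$
By (2.3) we also have, without any assumption on second moments,
$$\mathsf E|\beta_n(K)|\le2\lambda\sqrt{V_n}\,(1-p_n(K)).\tag{3.4}$$

For $d\ge3$ we estimate the variance in shells through spherical averages of Fourier transforms. The sharp decay for a single convex body is due to Brandolini, Hofmann and Iosevich [1]. We need a bound which also reflects the thickness of the shell, and take it from Lucà and Rogers [6].

**Proposition 1** ([6]): *Let $d\ge3$ and $\eta=d^{-2}$. Let $\nu$ be a signed measure supported in a ball of radius $r$, with $|\nu|(b(x,u))\le au^{d-1}$ for all $x$ and all $u>0$. Then the average of $|\hat\nu|^2$ over the sphere $\|\xi\|=R$ is at most*
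$$c_d\,a^2r^{2d-2}\min\{1,(rR)^{2-d-\eta}\}.$$

For positive $\nu$, $r=1$ and $R>1$, this is Theorem 1.4 of the arXiv version of [6] with $\alpha=d-1$, which allows any $\eta<1/(d(d-1))$. The stated form follows by translation, scaling, the Jordan decomposition and the bound $|\hat\nu|\le ar^{d-1}$.

**Lemma 3:** *Let $d\ge3$ and let $\Psi$ be weakly stationary. Assume one of the following:*

*(L1) $\gamma^{(2)}_{red}$ is rotation invariant and $\mathsf{Var}\,\Psi(b(o,r))=o(r^{d+2})$ as $r\to\infty$;*

*(L2) outside some ball, $\gamma^{(2)}_{red}$ has a density which is $o(\|x\|^{2-d})$ as $\|x\|\to\infty$.*

*Then there is a function $\varepsilon(r)$, tending to $0$ as $r\to\infty$, such that*
$$\mathsf{Var}\,\Psi(C\setminus C')\le(1+s^2)\,\varepsilon(r)\,r^d\tag{3.5}$$
*for all $r\ge1$, $s\ge0$ and all convex compact sets $C,C'$ with $\operatorname{diam}C\le r$ and $C\ominus b(o,s)\subseteq C'\subseteq C$. The set $C'$ may be empty.*

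Proof: Surface area is monotone on convex bodies, so every convex body $D$ satisfies
$$H^{d-1}(\partial D\cap b(x,u))\le d\kappa_du^{d-1}.\tag{3.6}$$
Put $A=C\setminus C'$. Points of $A$ are within distance $s$ of $\partial C$. Apply the coarea formula to the distance from $\partial C$, whose level sets in $C$ are the boundaries of the convex sets $C\ominus b(o,v)$. With (3.6) this gives
$$|A\cap b(x,u)|\le d\kappa_d\,s\,u^{d-1}.\tag{3.7}$$

Assume (L1). For $\|\xi\|\le1/r$ we have $|\hat{\mathbf 1}_{b(o,r)}(\xi)|\ge\kappa_dr^d/2$, since $\cos1>1/2$. By (3.1), the function
$$\omega(u)=u^{2-d}\mu(b(o,u))\,\mathbf 1_{(0,2]}(u)$$
is therefore bounded and tends to $0$ as $u\downarrow0$. As $\mu$ is rotation invariant, we may replace $|\hat{\mathbf 1}_A|^2$ in (3.1) by its spherical averages.

For the low frequencies, apply Proposition 1 to $\mathbf 1_A\,\mathrm dx$, using (3.7). Splitting the unit ball at the radii $2^j/r$ gives
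$$\int_{\|\xi\|\le1}|\hat{\mathbf 1}_A|^2\,\mathrm d\mu\le cs^2r^{2d-2}\sum_{j\ge0,\ 2^j\le2r}2^{-j(d-2+\eta)}\mu(b(o,2^j/r))=cs^2r^d\sum_{j\ge0}2^{-j\eta}\omega(2^j/r).$$
The last sum tends to $0$ as $r\to\infty$ by dominated convergence.

For the high frequencies, write $\hat{\mathbf 1}_A=\hat{\mathbf 1}_C-\hat{\mathbf 1}_{C'}$. Sets of volume zero do not contribute. If $D\in\{C,C'\}$ has interior points and outer normal $\mathbf n$, the divergence theorem gives
$$\mathrm i\xi_k\hat{\mathbf 1}_D(\xi)=\int_{\partial D}e^{\mathrm i\langle\xi,x\rangle}\mathbf n_k(x)\,H^{d-1}(\mathrm dx),\qquad k=1,\dots,d.$$
By (3.6) and Proposition 1, the average of $|\hat{\mathbf 1}_D|^2$ over $\|\xi\|=R$ is at most $cr^{d-\eta}R^{-d-\eta}$. Hence
$$\int_{\|\xi\|>1}|\hat{\mathbf 1}_A|^2\,\mathrm d\mu\le cr^{d-\eta}\int_{\|\xi\|>1}\|\xi\|^{-d-\eta}\mu(\mathrm d\xi)\le cr^{d-\eta}.$$
This proves (3.5) under (L1).

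Assume (L2). For each $\delta>0$ there is a finite measure $\gamma_\delta$ with $|\gamma^{(2)}_{red}|\le\gamma_\delta+\delta\|x\|^{2-d}\mathrm dx$. By (3.7), $|A|\le csr^{d-1}$. Splitting at the radii $2^{-j}r$, (3.7) also gives $\int_A\|y-x\|^{2-d}\mathrm dy\le csr$ for $x\in A$. Thus (3.1) yields
$$\mathsf{Var}\,\Psi(A)\le csr^{d-1}\big(1+\gamma_\delta(\mathbb R^d)+\delta sr\big)\le c(1+s^2)r^d\Big(\frac{1+\gamma_\delta(\mathbb R^d)}r+\delta\Big).$$
Taking the infimum over $\delta$ completes the proof. □

In the plane the area of a shell has the order of $\sqrt{V_n}$, so a law of large numbers for shells is enough. Let $d=2$ and let $\Psi$ be strictly stationary, realized on its canonical space with shifts $\theta_x$. Let $P$ be the conditional expectation given the shift-invariant $\sigma$-field, and put $\Lambda=P\,\Psi([0,1]^2)$. Then $P\,\Psi(B)=\Lambda|B|$ for bounded Borel sets $B$. In particular, $\Lambda>0$ a.s. if $\Psi$ is a.s. non-empty.

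For a line $u$ through $o$, let $P_u$ be the orthogonal projection in $L^2$ onto the functions invariant under all shifts along $u$. We call the direction $u$ *exceptional* if $P_u\ne P$.

There are at most countably many exceptional directions, as in Pugh and Shub [12]. Indeed, for $u\ne v$ the projections $P_u$ and $P_v$ commute, by the mean ergodic theorem, and their product is $P$. The ranges of the projections $P_u-P$ are thus mutually orthogonal in a separable space. It follows that a process with rotation invariant law has no exceptional direction. A mixing process has none either.

For regular windows, a *limit shape* is a Hausdorff limit of a subsequence of $(W_n-z_n)/\rho_n$. An *edge* is a maximal non-degenerate segment in its boundary.

**Lemma 4:** *Let $d=2$, let $\Psi$ be strictly stationary and let the windows be regular. Suppose that no limit shape has an edge in an exceptional direction. Then, for every $K\in\mathcal K_o$,*
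$$\mathsf E|N_n-\Lambda V_n|=o(\rho_n^2),\qquad\mathsf E\big|\Psi(A_n(K))-\Lambda|A_n(K)|\big|=o(\rho_n).$$

Proof: By Blaschke's selection theorem and a subsequence argument, we may assume that $(W_n-z_n)/\rho_n$ converges to a convex body $W$. By (2.1), so does $(W_n(K)-z_n)/\rho_n$. Let $E$ be the union of $\{o\}$ and the at most countably many lines through $o$ which are normal to edges of $W$.

We first prove a chord estimate of the type due to Podkorytov [11]. Fix a planar convex body $C$ and $\xi\ne o$, and put $\tau=\pi/\|\xi\|$. Let $\ell(t)$ be the length of the chord $C\cap\{\langle x,\xi\rangle=t\|\xi\|\}$. The function $\ell$ is concave on its support $[t_0,t_1]$. Let $M(C)$ be its maximum within distance $2\tau$ of $\{t_0,t_1\}$.

The second difference $\Delta(t)=\ell(t+\tau)-2\ell(t)+\ell(t-\tau)$ satisfies
$$\int\Delta(t)\,\mathrm dt=0,\qquad\int\Delta(t)e^{\mathrm i\|\xi\|t}\,\mathrm dt=-4\,\hat{\mathbf 1}_C(\xi).$$
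It can be positive only within distance $\tau$ of $\{t_0,t_1\}$, and there it is at most $2M(C)$. Hence
$$|\hat{\mathbf 1}_C(\xi)|\le\tfrac14\int|\Delta|=\tfrac12\int\Delta_+\le4\tau M(C).$$
If $\xi\notin E$, then $M(W_n)$ and $M(W_n(K))$ are $o(\rho_n)$. Otherwise, rescaled chords would converge along a subsequence to a non-degenerate segment of $W$ in a supporting line normal to $\xi$.

Now let $(D_n,a_n)$ be either $(W_n,\rho_n^2)$ or $(A_n(K),\rho_n)$. In both cases
$$|D_n|\le ca_n,\qquad|D_n\triangle(D_n+y)|\le ca_n\|y\|,\qquad\hat{\mathbf 1}_{D_n}(\xi)=o(a_n)\ \text{ for }\xi\notin E.\tag{3.8}$$
The first bound uses (2.2). The second uses $|C\triangle(C+y)|\le2\|y\|\operatorname{diam}C$ for convex $C$.

Fix $\delta>0$ and put $\phi=\Psi(b(o,\delta))/(\pi\delta^2)-\Lambda$, so that $P\phi=0$. By truncating and recentring, choose a bounded $\phi'$ with $P\phi'=0$ and $\mathsf E|\phi-\phi'|\le\delta$. If $k_\delta$ is the uniform density on $b(o,\delta)$, then
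$$\int_{D_n}\phi\circ\theta_x\,\mathrm dx=\Psi(\mathbf 1_{D_n}*k_\delta)-\Lambda|D_n|.$$
Campbell's theorem and the first two bounds in (3.8) therefore give
$$\mathsf E\Big|\Psi(D_n)-\Lambda|D_n|-\int_{D_n}\phi'\circ\theta_x\,\mathrm dx\Big|\le c\,\delta\,a_n.$$

Let $\varsigma$ be the finite spectral measure of the stationary field $\phi'\circ\theta_x$. By the mean ergodic theorem, $\varsigma(\{o\})=\mathsf E(P\phi')^2=0$ and $\varsigma(u^\perp)=\mathsf E(P_u\phi')^2$. The latter vanishes for non-exceptional $u$, so $\varsigma(E)=0$. By (3.8) and dominated convergence,
$$a_n^{-2}\,\mathsf E\Big(\int_{D_n}\phi'\circ\theta_x\,\mathrm dx\Big)^2=\int a_n^{-2}|\hat{\mathbf 1}_{D_n}|^2\,\mathrm d\varsigma\to0.$$
Letting $\delta\downarrow0$ proves both assertions. □

The preceding lemmas lead to the main theorem.

**Theorem 2:** *In the model (1.1), suppose that one of the following holds.*

*(a) $\Psi$ is weakly stationary and satisfies (3.2), and* (T) *holds.*

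*(b) $d\ge3$, the windows are regular, $\Psi$ is weakly stationary and satisfies (L1) or (L2), and $\mathsf P(\|\Xi_0\|>r)=o(r^{-d/2})$.*

*(c) $d=2$, the windows are regular, $\Psi$ is strictly stationary and a.s. non-empty, no limit shape has an edge in an exceptional direction, and $\mathsf E\|\Xi_0\|<\infty$.*

*Then, for every $m\ge1$ and every measurable $f:\mathcal K_o\to\mathbb R^m$,*
$$\|Y_n-U_n\|_\infty\xrightarrow{\mathsf P}0\qquad\text{and}\qquad Y_n\Longrightarrow Y.$$
*For germs as in (a), condition* (T) *is also necessary for $Y_n\Longrightarrow Y$ to hold for all $f$. For germs and windows as in (b), the tail condition is necessary in the same sense if $\rho_{n+1}=O(\rho_n)$.*

Proof: In (b) and (c), condition (T) follows from Lemma 2(i) with $q=d$. In each case we verify (N), without using the assumption on the grains, and then
$$\int_{G_n}\mathsf E|\beta_n(K)|\,Q(\mathrm dK)\to0.\tag{3.9}$$
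Since $|g_t|\le1$, (3.9) gives $\mathsf E\|B_n\|_\infty\to0$. All assertions then follow from Theorem 1 and Lemma 2(ii).

(a) We have $\mathsf{Var}\,N_n\le cV_n$, which gives (N). For $K\in G_n$ the variable $\beta_n(K)$ is centred. By (3.2) and (2.3), its variance is at most $c(1/p_n(K)-1)$. The Cauchy-Schwarz inequality and (2.4) yield (3.9).

(b) Let $r_n=\operatorname{diam}W_n$, so that $V_n$ has the exact order $r_n^d$. Apply Lemma 3 with $C=W_n$, first with $C'=\emptyset$ and $s=r_n$, then with $C'=W_n(K)$ and $s=\|K\|$. This gives
$$\mathsf{Var}\,N_n\le2\varepsilon(r_n)r_n^{d+2},\qquad\mathsf{Var}\,\Psi(A_n(K))\le(1+\|K\|^2)\,\varepsilon(r_n)\,r_n^d.$$
The first bound is $o(V_n^2)$, so (N) holds. If $p_n(K)\ge1/2$, then (3.3) with $\Lambda=\lambda$ and (2.2) show that
$$\mathsf E|\beta_n(K)|\le c\,(1+\|K\|)\sqrt{\varepsilon(r_n)}.$$
If $p_n(K)<1/2$, then $\|K\|>\rho_n/(2d)$ and we use (3.4). The integral in (3.9) is thus at most
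$$c\,(1+\mathsf E\|\Xi_0\|)\sqrt{\varepsilon(r_n)}+2\lambda\sqrt{V_n}\,\mathsf P\big(\|\Xi_0\|>\rho_n/(2d)\big).$$
Here $\mathsf E\|\Xi_0\|<\infty$ because $d/2>1$, so both terms tend to zero.

(c) By Lemma 4, $N_n/V_n\to\Lambda$ in $L^1$. As $\Lambda>0$ a.s., (N) holds. For fixed $K$, Lemma 4 together with (3.3) and (2.2) gives $\mathsf E|\beta_n(K)|\to0$. By (3.4) and (2.2),
$$\mathsf E|\beta_n(K)|\le4\lambda\|K\|\sqrt{V_n}/\rho_n\le c\|K\|.$$
Dominated convergence yields (3.9). □

**Remark 2:** Part (a) and Lemma 2(i) contain Theorem 2 of [5], with $\mathsf E\|\Xi_0\|^{q/2}<\infty$ in place of $\mathsf E\|\Xi_0\|^q<\infty$. Part (c) requires neither second moments nor ergodicity of $\Psi$. Its condition on edges holds automatically if the limit shapes are strictly convex, if $\Psi$ is mixing, or if the law of $\Psi$ is rotation invariant.

## 4 Kolmogorov-Smirnov Test

The boundary term arises because $p_n(K)$ differs from the proportion of germs at which $K$ would be visible. If the positions of all germs in $W_n$ are recorded, one can use this proportion itself. Adapting a denominator to the observed pattern is a known device for ratio estimators, see [13].

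Put $p_n^*(K)=\Psi(W_n(K))/N_n$, and define $w_n^*$, $S_n^*$, $\hat F_n^*$ and $Y_n^*$ as in Section 1 with $p_n^*$ in place of $p_n$. A visible grain then has a weight proportional to $1/\Psi(W_n\ominus\check\Xi_i)$.

**Theorem 3:** *Assume* (N) *and*
$$\sqrt{V_n}\,\mathsf P(\|\Xi_0\|>\delta\rho_n)\to0\quad\text{for every }\delta>0.\tag{4.1}$$
*Then $\|Y_n^*-U_n\|_\infty\xrightarrow{\mathsf P}0$ and $Y_n^*\Longrightarrow Y$ for every $f$.*

Proof: Choose $\delta_n\to0$ so slowly that $\pi_n=\mathsf P(\|\Xi_0\|>\delta_n\rho_n)=o(V_n^{-1/2})$. Put $e_n=1-p_n^*(b(o,\delta_n\rho_n))$. By (2.2), $\mathsf E(N_ne_n)\le\lambda d\delta_nV_n$, so $e_n\xrightarrow{\mathsf P}0$ by (N). We work conditionally on $\Psi$, on the event $\{N_n\ge1,\ e_n<1\}$.

If $\|K\|\le\delta_n\rho_n$, then $p_n^*(K)\ge1-e_n$, and therefore
$$\sum_i(w_n^*(X_i,K)-1)=0,\qquad\sum_i(w_n^*(X_i,K)-1)^2=N_n\Big(\frac1{p_n^*(K)}-1\Big)\le\frac{N_ne_n}{1-e_n}.$$
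For every $K$ we have $\sum_i|w_n^*(X_i,K)-1|\le2N_n(1-p_n^*(K))$. This last bound shows that $|S_n^*(1)/N_n-1|$ has conditional mean at most $2(e_n+\pi_n)$.

Now split the sum in the starred version of (2.8) according to whether $\|\Xi_i\|\le\delta_n\rho_n$. The part with small grains has conditional mean zero, and Lemma 1 applies to it. Hence
$$\mathsf E\Big(\Big\|\frac{S_n^*(1)}{N_n}Y_n^*-U_n\Big\|_\infty\ \Big|\ \Psi\Big)\le c_m\sqrt{\frac{e_n}{1-e_n}}+2\sqrt{N_n}\,\pi_n\xrightarrow{\mathsf P}0,$$
and both assertions follow. □

**Remark 3:** By the spatial mean ergodic theorem [8], (N) holds for every strictly stationary, a.s. non-empty $\Psi$ of finite intensity, in any dimension. For regular windows, (4.1) follows from (2.11).

The continuous mapping theorem now justifies the test of a fully specified hypothesis $F$.

**Corollary:** *Let $m=1$ and let $F$ be continuous. Under the assumptions of Theorem 2,*
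$$\mathsf P(\|Y_n\|_\infty\le x)\longrightarrow1+2\sum_{k\ge1}(-1)^ke^{-2k^2x^2},\qquad x>0.$$
*Under the assumptions of Theorem 3 the same holds for $Y_n^*$.*

## 5 Concluding Remarks and Examples

We first show that $o(r^{d+2})$ in (L1) cannot be replaced by $O(r^{d+2})$, even for bounded grains and spherical windows.

**Example 1** (germs on random planes): Let $d\ge3$. Let $M$ be the area measure of a stationary isotropic Poisson process of two-dimensional flats with intensity 1. Let $\Psi$ be the Cox process directed by $\lambda M$. The distances of the flats from $o$ can be represented as the norms of the points of a unit-rate Poisson process $\Pi$ in $\mathbb R^{d-2}$. Thus
$$M(b(o,r))=\pi\sum_{y\in\Pi}(r^2-\|y\|^2)_+,\qquad\mathsf{Var}\,\Psi(b(o,r))=\lambda\kappa_dr^d+cr^{d+2}.$$
Take $W_n=b(o,n)$, $\Xi_0=b(o,R)$ with a bounded non-constant radius $R$, and $f(\Xi_0)=R$. We claim that
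$$Y_n\Longrightarrow Y+\sqrt{\frac{2\pi\lambda\,d(d-2)}{d+2}}\;Z\,\Gamma,\qquad\Gamma(t)=\mathsf{Cov}(R,\mathbf 1_{\{R\le t\}}),\tag{5.1}$$
where $Z$ is standard normal and independent of $Y$. Since $\Gamma\ne0$, this limit differs from $Y$.

To prove (5.1), put $\chi(y)=(2-d+d\|y\|^2)\mathbf 1_{\{\|y\|<1\}}$ on $\mathbb R^{d-2}$, and $Z_r=r^{1-d/2}\sum_{y\in\Pi}\chi(y/r)$. Polar integration gives
$$\int\chi=0,\qquad\int\chi^2=\frac{4(d-2)}{d+2}\,\kappa_{d-2}.$$
By the central limit theorem for compound Poisson sums, $Z_n$ is asymptotically centred normal with variance $\int\chi^2$. By continuity of dilations in $L^2$, $\mathsf E(Z_r-Z_n)^2\to0$ uniformly for bounded $|r-n|$.

The function $r\mapsto M(b(o,r))/(\kappa_dr^d)$ is locally absolutely continuous with derivative $\pi\kappa_d^{-1}r^{-d/2}Z_r$. Replacing $\Psi$ by $\lambda M$ changes $\beta_n(K)$ by a term with second moment $\lambda(1/p_n(K)-1)$. Integrating the derivative over $[n-s,n]$, we obtain
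$$\beta_n(b(o,s))+\lambda\pi\kappa_d^{-1/2}\,s\,Z_n\to0\quad\text{in }L^2,$$
uniformly for bounded $s$. Hence $\|B_n+\lambda\pi\kappa_d^{-1/2}Z_n\Gamma\|_\infty\xrightarrow{\mathsf P}0$. Conditioning on $(\Psi,M)$ shows that $U_n$ and $Z_n$ are asymptotically independent. Now (5.1) follows from (2.7), $N_n/V_n\xrightarrow{\mathsf P}\lambda$ and $\kappa_{d-2}/\kappa_d=d/(2\pi)$.

If the planes are replaced by lines, the number variance has order $r^{d+1}$. Such germs violate (1.3) and (3.2), but they are covered by Theorem 2(b).

**Remark 4:** The variance condition in (L1) is necessary for the boundary terms to vanish in mean square. Let $d\ge3$ and suppose that $I(r)=\Psi(b(o,r))/(\kappa_dr^d)\to\lambda$ in $L^2$. For the window $b(o,r+1)$ and $K=b(o,1)$, the term $\beta_n(K)$ becomes $\sqrt{\kappa_d(r+1)^d}\,(I(r)-I(r+1))$. Suppose it tends to zero in $L^2$ as $r\to\infty$. Summing the increments at $r,r+1,\dots$ gives $\|I(r)-\lambda\|_{L^2}=o(r^{1-d/2})$, that is, $\mathsf{Var}\,\Psi(b(o,r))=o(r^{d+2})$.

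**Example 2** (lattice germs): Let $d\ge2$, let $\Psi$ be the lattice $\mathbb Z^d$ with a uniform random shift, and let $W_n=[0,n]^d$. Let $\Xi_0$ be the segment from $o$ to $(L,0,\dots,0)$, where $L$ is uniform on $\{1/2,1\}$, and let $f(\Xi_0)=L$. Counting lattice points gives $\beta_n=0$ for $L=1$ and $|\beta_n|=n^{d/2}/(2n-1)$ for $L=1/2$, almost surely. Hence $|B_n(1/2)|=n^{d/2}/(8n-4)$, and $Y_n\Longrightarrow Y$ fails by Theorem 1(a).

So the condition on edges cannot be omitted from Theorem 2(c), although the same planar model in discs is covered. Moreover, Parseval's identity and the classical bound $|\hat{\mathbf 1}_{b(o,r)}(\xi)|^2\le cr^{d-1}\|\xi\|^{-d-1}$ give $\mathsf{Var}\,\Psi(b(o,r))=O(r^{d-1})$. Thus rotation invariance cannot be omitted from (L1). In both examples Theorem 3 still applies.

Finally, the moment condition in Theorem 2(c) is exact.

**Proposition 2:** *Let $d=2$ and $W_n=b(o,n)$. The convergence $Y_n\Longrightarrow Y$ holds for all $f$ and all strictly stationary, a.s. non-empty germ processes of finite intensity if and only if $\mathsf E\|\Xi_0\|<\infty$.*

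Proof: Sufficiency is Theorem 2(c). Suppose that $\mathsf E\|\Xi_0\|=\infty$. If (2.11) fails, then Poisson germs give a counterexample, by Theorem 1(b) and Lemma 2(ii). So assume (2.11), and hence (T).

Take $f(K)=\|K\|$ and fix $t$ with $F(t)>0$. For a bounded measurable function $h$ on $\mathbb R^2$, let $L_n(h)$ be the number obtained from $B_n(t)$ when $\Psi$ is replaced by the measure $h\,\mathrm dx$. This is a bounded linear functional of $h$. Put
$$\psi(x)=|b(o,\tfrac14)\cap b(x,\tfrac14)|\,/\,|b(o,\tfrac14)|.$$
This is a non-negative characteristic function supported in $b(o,1/2)$.

Let $\|K\|\le n/2$. Then $W_n(K)\supseteq b(o,n/2)$. So the average of $\psi(\cdot/n)$ over $W_n(K)$ exceeds its average over $W_n$ by exactly $\pi^{-1}(\int\psi)\,(1/p_n(K)-1)$. Choose $y\in K$ with $\|y\|=\|K\|$. Integrating over the chords parallel to $y$ within distance $n/2$ of $o$, we get
$$|A_n(K)|\ge|W_n\setminus(W_n-y)|\ge n\|K\|,\qquad\text{so}\qquad\frac1{p_n(K)}-1\ge\frac{\|K\|}{\pi n}.$$
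The grains with $t<\|K\|\le n/2$ therefore contribute at most
$$-cF(t)\,\mathsf E\big(\|\Xi_0\|\mathbf 1_{\{t<\|\Xi_0\|\le n/2\}}\big)$$
to $L_n(\psi(\cdot/n))$, and this tends to $-\infty$. The grains with $\|K\|\le t$ contribute $O(1)$ by (2.2). Those with $\|K\|>n/2$ contribute $o(1)$ by (2.11).

Since $\psi$ is an average of characters, it follows that $\sup_\xi|L_n(e^{\mathrm i\langle\xi,\cdot\rangle})|\to\infty$. Choose $n_k\uparrow\infty$ and $\xi_k$ with $|L_{n_k}(e^{\mathrm i\langle\xi_k,\cdot\rangle})|\ge4^k$. With independent phases $\Theta_k$, uniform on $[0,2\pi]$, let $\Psi$ be the Cox process with random intensity
$$\zeta(x)=2+\sum_{k\ge1}2^{-k}\cos(\langle\xi_k,x\rangle+\Theta_k)\in[1,3].$$
It is strictly stationary and a.s. non-empty.

The variable $L_{n_k}(\zeta)$ is the sum of a cosine with uniform phase and amplitude at least $2^k$, and an independent term. Hence $\mathsf P(|L_{n_k}(\zeta)|\le1)\to0$. On the other hand, conditioning on $\zeta$ and using (2.3) and (2.4) gives
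$$\mathsf E\big(B_n(t)-L_n(\zeta)\big)^2\le3\int_{G_n}(1/p_n-1)\,\mathrm dQ\to0.$$
Thus $B_n(t)$ does not tend to zero in probability, and Theorem 1(a) excludes $Y_n\Longrightarrow Y$. □

All our results rely on the independence of the grains from each other and from the germs. We do not claim that the variance condition in (L1) is necessary for convergence in distribution in each individual model; there the exact criterion is Theorem 1(a). Finding sharp explicit conditions on long-range dependent germs for (1.2) in non-regular windows is left open.

## References

[1] L. Brandolini, S. Hofmann, A. Iosevich (2003): Sharp rate of average decay of the Fourier transform of a bounded set, *Geom. Funct. Anal.* **13**, 671–680.

[2] D.J. Daley, D. Vere-Jones (2003): *An Introduction to the Theory of Point Processes, Vol. I* (2nd Edition), Springer, New York.

[3] D. Flimmel, Z. Pawlas, J.E. Yukich (2020): Limit theory for unbiased and consistent estimators of statistics of random tessellations, *J. Appl. Probab.* **57**, 679–702.

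[4] L. Heinrich, S. Lück, V. Schmidt (2014): Asymptotic goodness-of-fit tests for the Palm mark distribution of stationary point processes with correlated marks, *Bernoulli* **20**, 1673–1697.

[5] L. Heinrich, Z. Pawlas: Asymptotic properties of Horvitz-Thompson type empirical distribution functions in germ-grain models and their applications, preprint (whose numbering we use). See also their paper (2008): Weak and strong convergence of empirical distribution functions from germ-grain processes, *Statistics* **42**, 49–65.

[6] R. Lucà, K.M. Rogers (2019): Average decay of the Fourier transform of measures with applications, *J. Eur. Math. Soc.* **21**, 465–506; arXiv:1503.00105.

[7] R.E. Miles (1974): On the elimination of edge effects in planar sampling, in: *Stochastic Geometry* (E.F. Harding, D.G. Kendall, eds.), Wiley, London, 228–247.

[8] X.X. Nguyen, H. Zessin (1979): Ergodic theorems for spatial processes, *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **48**, 133–158.

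[9] Z. Pawlas (2009): Empirical distributions in marked point processes, *Stochastic Process. Appl.* **119**, 4194–4209.

[10] Z. Pawlas, M. Zikmundová (2019): A comparison of nonparametric estimators for length distribution in line segment processes, *Image Anal. Stereol.* **38**, 121–130.

[11] A.N. Podkorytov (1991): The asymptotic of a Fourier transform on a convex curve, *Vestnik Leningrad Univ. Math.* **24**, 57–65.

[12] C. Pugh, M. Shub (1971): Ergodic elements of ergodic actions, *Compositio Math.* **23**, 115–122.

[13] D. Stoyan, H. Stoyan (2000): Improving ratio estimators of second order point process characteristics, *Scand. J. Statist.* **27**, 641–656.

[14] A.W. van der Vaart, J.A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer, New York.
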